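# Monotone adversarial mediation inference: A sharp information bound for direct and indirect effects with partially linear generators

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generative adversarial networks; Mediation analysis; Heterogeneous effects; Monotone discriminators; Semiparametric efficiency

## Abstract

Generative approaches to causal mediation analysis learn the whole noise distribution in order to estimate effects more precisely than regression. Partially linear generators also assume that everyone has the same effect. We determine how much precision survives if the conclusion must remain causally correct when this assumption fails.

First, the Jensen–Shannon and least-squares adversarial losses can return a negative coefficient although every individual effect is positive. Second, we derive an asymptotic information bound for all confidence limits that do not overstate the largest individual direct or indirect effect. The bound holds for one mediator with a nonzero outcome coefficient, under treatment overlap, positive noise densities of finite Fisher information, and exponentially decaying mediator tails. Third, nested monotone discriminators attain the bound without knowing the noise densities, provided that the importance weights have four moments and the preliminary estimates converge slightly faster than $n^{-1/4}$. Under the same moment and nuisance conditions, the procedure remains valid for arbitrary heterogeneous effects.

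With standard Gaussian noise and a large mediator shift $a$, the optimal variance for the indirect effect is $e^{a^2/8}$ up to polynomial factors. The linear model promises order $a^2$, and the mean indirect effect requires order $e^{a^2}$.

## 1. Introduction

Causal mediation analysis (CMA) separates the effect of a treatment $T$ on an outcome $Y$ into a part transmitted by a mediator $M$ and a direct part [1,2]. Linear regression estimates the indirect part by a product of coefficients [3]. This is precise, but the product can be nonzero when no individual has an indirect effect [4]. Other measures of mediation have related defects [5]. Nonparametric estimators of the mean natural effects avoid the problem [6], at a considerable cost in variance.

Zhang, Lin, Song and Ning [7] proposed the generative adversarial mediation network (GAMN). It keeps the treatment and mediator linear and lets conditional generators learn the covariate effects and the noise. Generators have since been used for distributional mediation effects [8], and adversarial estimation can be efficient in correctly specified parametric models [9]. The architecture of GAMN, however, makes all individual effects equal. The simulations in [7] already violate this restriction, since their noise distributions change with treatment. This leaves a basic question: **how much can learning the noise improve a mediation analysis whose conclusions must survive heterogeneous effects?**

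Four lines of work come closest, all outside mediation. Athey et al. [10] showed that efficient estimators of a constant shift average quantile effects with weights that can be negative. Caughey et al. [11] showed that many randomization tests give valid confidence limits for the largest individual effect. Crump et al. [12] found the covariate weights that make an average effect easiest to estimate. Feng et al. [13] found the smallest variance among convex M-estimators in linear regression, whose reciprocal they call the antitonic information. These results concern particular classes of statistics or weights.

We obtain a bound over all procedures and a procedure that attains it. The bound is the value of an obstacle problem that couples the mediator and outcome blocks. It applies at single-mediator GAMN models with a nonzero mediator coefficient and regular noise (Assumptions A.1–A.3). Attainment needs moment and rate conditions of the kind used in double machine learning (B.1–B.3). We also determine which losses in three standard families preserve signs within one block.

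Section 2 sets out the models and the validity requirement. Section 3 develops the method, and Section 4 states the theorems. Section 5 gives analytic examples and Section 6 concludes. The theorems are proved in the Appendix.

## 2. Existing benchmark methods and counterfactual framework

We observe $n$ independent copies of $(X,T,M,Y)$, where $X$ is Euclidean, $T$ is binary, and $M$ and $Y$ are real. A *mediation system* $\mathcal S$ has the form

$$M(t)=G_M(t,X,Z_M),\qquad Y(t,m)=G_Y(t,m,X,Z_Y). \tag{1}$$

The generators are arbitrary measurable maps, and $Z_M$, $Z_Y$ and $(X,T)$ are independent. The observations are $M=M(T)$ and $Y=Y(T,M)$. The individual effect of interest is

$$\Delta=Y(t_1,M(s_1))-Y(t_0,M(s_0)). \tag{2}$$

We take $(t_1,s_1;t_0,s_0)=(1,0;0,0)$ for the direct effect and $(1,1;1,0)$ for the indirect effect.

The benchmark model of [7] is the special case

$$\mathcal S_0:\qquad M(t)=at+U,\qquad Y(t,m)=bm+ct+V. \tag{3}$$

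Given $X=x$, the variables $T,U,V$ are independent, and $U,V$ have unknown densities $f_x,g_x$. In this model $\Delta$ is a constant $\delta_0$, equal to $c$ or $ab$. We write $P_0$ for the law of the data under $\mathcal S_0$.

Let $\Delta^+(\mathcal S)$ be the essential supremum of $\Delta$, and fix $\alpha\in(0,1/2)$. A lower confidence limit $L_n$ is **valid** along a sequence of systems $\mathcal S_n$ if

$$\limsup_{n\to\infty}P_{\mathcal S_n}\{L_n>\Delta^+(\mathcal S_n)\}\le\alpha. \tag{4}$$

Thus a report that the effect is at least $L_n$ must be true of someone. This is the interpretation used in [11], and it is related to the weakly causal estimands of [14]. The requirement is mild: it is met by any confidence limit with asymptotic coverage for the mean, a quantile, or a nonnegatively weighted average of $\Delta$. A lower bound under (4) therefore covers all these targets. Upper limits follow by replacing $Y$ with $-Y$.

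**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $\pi_t(x)$ | $P(T=t\mid X=x)$ |
| $\mathbb P_n$ | Sample average |
| $\Phi$, $z$ | Standard normal distribution function, $\Phi^{-1}(1-\alpha)$ |
| $I(g)$, $I^*(g)$ | Fisher information $\int g'^2/g$, antitonic information |
| $d$, $S_d$ | A displacement of the generators, its score |
| $\Lambda d$ | First-order change in the individual effect |
| $\mathcal J$ | Information available to valid procedures |

## 3. Methodology

### 3.1. A brief review on adversarial losses and our key motivations

#### 3.1.1. Adversarial losses for one block

Consider a block $R=r(A,W,Z)$, with $Z$ independent of $(A,W)$ and with $A,R$ square integrable. Fit a generator that is linear in the scalar input $A$ and unrestricted in $W$ and its noise. With an optimal discriminator, the population criterion is

$$\mathcal L(\beta)=\inf_{(Q_w)}\mathbb E\,\mathbb D\big(\operatorname{law}(R-\beta A\mid A,W),\,Q_W\big). \tag{5}$$

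We consider three families of losses.

- **Divergences.** Here $\mathbb D(P,Q)=\int\phi(dP/dQ)\,dQ$, with the usual extension to singular parts. The function $\phi$ is convex and continuous on $[0,\infty)$, zero at $1$, and positive elsewhere. This includes the Jensen–Shannon loss of GAMN and the least-squares, Hellinger, total variation and Kullback–Leibler losses.
- **Kernel losses.** Here $\mathbb D(P,Q)=-\iint k(y-y')\,d(P-Q)(y)\,d(P-Q)(y')$. The function $k\not\equiv0$ is continuous, even, negative definite and nondecreasing on $[0,\infty)$, with $k(0)=0$. Examples are $1-e^{-y^2}$ and $|y|^p$ for $0<p\le2$.
- **Convex transport losses.** Here $\mathbb D(P,Q)$ is the minimum of $\mathbb E k(R-R')$ over couplings. The cost $k$ is even and convex, has at most quadratic growth, and satisfies $k(0)=0$.

Suppose that all difference quotients of $r(\cdot,W,Z)$ lie in $[\beta_-,\beta_+]$. A loss *preserves signs* if, in every such block, $\mathcal L$ is nonincreasing on $(-\infty,\beta_-]$ and nondecreasing on $[\beta_+,\infty)$. It *reverses signs* if some block with $\beta_->0$ has $\inf_{\beta\ge0}\mathcal L(\beta)>\inf_\beta\mathcal L(\beta)$.

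#### 3.1.2. Our key motivation

Preserving signs in each block is not sufficient for mediation. The treatment may move the mediator in one subgroup while the mediator moves the outcome only in another [4]. The two blocks must be examined together.

Suppose that $\Delta\le\delta$ for everyone. We may apply an increasing function to the two potential outcomes, average over the outcome noise, apply a second increasing function, and average over the mediator noise. Each step preserves the inequality. This suggests a discriminator with one monotone layer for each source of noise.

### 3.2. Monotone adversarial mediation inference

**The formulation of the discriminator.** An elementary discriminator is a triple $(\zeta,h,\psi)$ with the following components.

- $\zeta$ is the indicator of a half-open rational box in covariate space.
- $\psi$ is a smooth distribution function whose density has compact support.
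- $h:[0,1]\to[0,1]$ is smooth and nondecreasing, and $h'$ has compact support in $(0,1)$.

Fix countable families of $\psi$ and $h$ that are rich in the following sense. Positive multiples of their derivatives approximate every nonnegative continuous function of compact support, in $\mathbb R$ and $(0,1)$ respectively, uniformly and with supports in a common compact set. Enumerate all resulting triples. In each triple, rescale $h$ so that $|h|,|h'|,|h''|\le(1+\|\psi'\|_\infty+\|\psi''\|_\infty)^{-2}$.

For a proposed effect $\delta$ and $i\in\{0,1\}$, define

$$\mu_i(m,x)=\mathbb E[\psi(Y-i\delta)\mid T=t_i,M=m,X=x],$$

$$\nu_i(x)=\mathbb E[h(\mu_i(M,X))\mid T=s_i,X=x].$$

The advantage of the discriminator is $\Theta(\delta)=\mathbb E[\zeta(X)(\nu_1(X)-\nu_0(X))]$. Under the overlap condition B.1 below,

$$\Delta^+\le\delta\quad\Longrightarrow\quad\Theta(\delta)\le0. \tag{6}$$

Indeed, $\psi(Y(t_1,M(s_1))-\delta)\le\psi(Y(t_0,M(s_0)))$. Conditioning on $(X,Z_M)$ gives $\mu_1(M(s_1),X)\le\mu_0(M(s_0),X)$. Applying $h$ and averaging gives (6).

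**Estimating the advantage.** Introduce the weights

$$\lambda_i=\frac{1\{T=s_i\}}{\pi_{s_i}(X)},\qquad
\omega_i=\frac{1\{T=t_i\}}{\pi_{t_i}(X)}\,\frac{dP_{M\mid T=s_i,X}}{dP_{M\mid T=t_i,X}}(M).$$

They satisfy $\mathbb E[\omega_iq(M,X)]=\mathbb E[\lambda_iq(M,X)]$ for bounded $q$. Put $F=F_1-F_0$, where

$$F_i=\zeta\,\big\{\nu_i+\lambda_i(h(\mu_i)-\nu_i)+\omega_ih'(\mu_i)(\psi(Y-i\delta)-\mu_i)\big\}. \tag{7}$$

Then $\mathbb EF=\Theta(\delta)$. Write $\sigma^2=\operatorname{Var}F$. Differentiation gives

$$\kappa:=-\Theta'(\delta)=\mathbb E[\zeta\,\omega_1h'(\mu_1)\psi'(Y-\delta)],\qquad|\Theta''|\le1. \tag{8}$$

For a convex combination of elementary discriminators, $F$, $\Theta$ and $\kappa$ are combined linearly. Property (6) and the bound on $\Theta''$ are preserved.

**The confidence limit.** Set $\tau=1/\log n$ and $\rho_n=n^{-1/4}\tau^3$. Choose integers $K_n\to\infty$, as slowly as desired, with $K_n\le\log n$.

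> **Algorithm 1.**
>
> 1. Set aside two pilot samples of size $\lfloor n/\log n\rfloor$. The remaining $N$ observations form the main sample.
> 2. Compute a preliminary effect $\tilde\delta$ from the first pilot, for example with GAMN. Use $\delta=\tilde\delta$ in (7) and (8).
> 3. On the second pilot, choose the convex combination of the first $K_n$ discriminators that maximizes $\hat\kappa/(\hat\sigma+\tau)$.
> 4. On the main sample, compute $\hat\Theta,\hat\sigma,\hat\kappa$ for this combination.
> 5. With the convention $\sup\emptyset=-\infty$, return
> $$L_n=\sup\Big\{\delta:\ |\delta-\tilde\delta|\le\rho_n,\ \ \hat\Theta-(\delta-\tilde\delta)\hat\kappa\ge\frac{z(\hat\sigma+\tau)}{\sqrt N}\Big\}. \tag{9}$$

Here $\hat\Theta$ and $\hat\sigma$ are the sample mean and standard deviation of the fitted $F$, and $\hat\kappa$ is the sample version of (8). The nuisance functions are cross-fitted in two folds within the sample concerned [15]. The fits $\hat\mu_i,\hat\nu_i$ take values in $[0,1]$. The fits $\hat\lambda_i,\hat\omega_i$ have the same arguments and treatment indicators as their targets.

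### 3.3. Further theoretical discussions

**Describing heterogeneity.** A *displacement* is a collection $d=(\xi_0,\xi_1,\gamma_0,\gamma_1)$ of functions $\xi_t(u,x)$ and $\gamma_t(m,v,x)$. It is *smooth* if these functions and their derivatives of every order are bounded. It perturbs (3) into

$$\mathcal S(\varepsilon d):\qquad
\begin{aligned}
M(t)&=at+U+\varepsilon\xi_t(U,X),\\
Y(t,m)&=bm+ct+V+\varepsilon\gamma_t(m,V,X).
\end{aligned}$$

For smooth $d$, Taylor expansion gives, uniformly over individuals,

$$\Delta=\delta_0+\varepsilon\,\Lambda d(U,V,X)+O(\varepsilon^2). \tag{10}$$

Suppressing $x$, the first-order change is

$$\Lambda d(u,v)=\begin{cases}\gamma_1(u,v)-\gamma_0(u,v)&\text{(direct)},\\[2pt]
b\,[\xi_1(u)-\xi_0(u)]+\gamma_1(u+a,v)-\gamma_1(u,v)&\text{(indirect)}.\end{cases}$$

**Measuring its visibility.** For a positive density $g$, let $H_g$ consist of the functions $\gamma$ such that $\gamma g$ is absolutely continuous, vanishes at $\pm\infty$, and

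$$\|\gamma\|_g^2=\int\frac{((\gamma g)')^2}{g}<\infty.$$

The map $\gamma\mapsto-(\gamma g)'/g$ is an isometry onto the mean-zero functions in $L^2(g)$. Define

$$S_d=-\frac{\partial_u(\xi_Tf_X)}{f_X}(U)-\frac{\partial_v(\gamma_T(M,\cdot)g_X)}{g_X}(V),$$

$$\|d\|^2=\mathbb ES_d^2=\mathbb E\big[\|\xi_T\|_{f_X}^2+\|\gamma_T(M,\cdot)\|_{g_X}^2\big].$$

Displacements of finite norm form a Hilbert space $\mathbb H$. We identify $d$ with $S_d$.

**The information.** Our central quantity is the value of the obstacle problem

$$\boxed{\ \mathcal J=\min\{\|d\|^2:\ d\in\mathbb H,\ \Lambda d\ge1\text{ almost surely}\}.\ } \tag{11}$$

Its solution is the least visible way to change everyone's effect by at least one unit.

Let $e$ be the displacement whose only nonzero component is $\gamma_1=1$ in the direct case and $\xi_1=1/b$ in the indirect case. Then $\Lambda e=1$, and $e\in\mathbb H$ under the assumptions below. Since $|\gamma g|\le\|\gamma\|_g$, norm convergence implies almost sure convergence of $\Lambda d$ along a subsequence. The feasible set is therefore closed, convex and nonempty, and it excludes zero. Hence (11) has a unique solution $d^*$, and $0<\mathcal J<\infty$.

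## 4. Theoretical view

We first describe what the usual losses estimate when partial linearity fails.

**Theorem 1.** *For the families in Section 3.1.1:*

*(i) every divergence reverses signs;*

*(ii) a kernel loss preserves signs if $k$ is convex and reverses signs otherwise;*

*(iii) every convex transport loss preserves signs.*

*The reversals occur in randomized binary experiments with Gaussian-mixture responses and no covariates.*

For the information bound, we make three assumptions on the reference system $\mathcal S_0$.

**A.1** $b\ne0$, and $\pi_0,\pi_1$ are bounded away from zero.

**A.2** The densities $f_x,g_x$ are positive and locally absolutely continuous, and $\mathbb E[I(f_X)+I(g_X)]<\infty$.

**A.3** For each $x$, there are $c_x,R_x>0$ such that $\operatorname{sign}(u)(\log f_x)'(u)\le-c_x$ for almost every $|u|\ge R_x$.

Both noises may be multimodal and may depend on $X$. The outcome noise may have heavy tails. Call $L_n$ *locally valid* if it is valid along $\mathcal S(d/\sqrt n)$ for every smooth $d$.

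**Theorem 2.** *Assume A.1–A.3, for either the direct or the indirect effect.*

*(i) Every locally valid $L_n$ satisfies, for all $r>0$,*

$$\limsup_{n\to\infty}P_0\{L_n\ge\delta_0-r/\sqrt n\}\le\Phi(r\sqrt{\mathcal J}-z). \tag{12}$$

*(ii) Suppose that $\hat\delta=\delta_0+\mathbb P_n\varphi+o_{P_0}(n^{-1/2})$, where $\mathbb E\varphi=0$, $\mathbb E[\varphi S_e]=1$ and $\mathbb E\varphi^2<1/\mathcal J$. For every $C,\eta>0$, there is a smooth $d$ such that $\Delta^+(\mathcal S(d/\sqrt n))\le\delta_0$ for large $n$, but*

$$\liminf_{n\to\infty}P_{\mathcal S(d/\sqrt n)}\{\hat\delta>\delta_0+C/\sqrt n\}\ge1-\eta.$$

The condition $\mathbb E[\varphi S_e]=1$ holds for every asymptotically linear estimator that is regular in model (3). If such an estimator has variance below $1/\mathcal J$, its Wald interval can lie above everyone's effect with probability arbitrarily close to one.

For Algorithm 1, we use the following conditions.

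**B.1** The functions $\pi_t$ are bounded away from zero, the weights $\omega_i$ exist, and $\mathbb E\omega_i^4$ is bounded, uniformly in $n$.

**B.2** The largest $L^2$ error among the fitted $\mu_i,\nu_i,\lambda_i,\omega_i$, over all folds and the first $K_n$ discriminators, is $O_P(\rho_n)$.

**B.3** Under $\mathcal S_0$, $\tilde\delta-\delta_0=o_P(\rho_n)$.

**Theorem 3.** *Let $L_n$ be given by Algorithm 1.*

*(i) It is valid along every sequence of systems (1) that satisfies B.1 and B.2, whatever the preliminary estimate.*

*(ii) If $\mathcal S_0$ satisfies A.1–A.3 and B.1–B.3, then*

$$L_n=\delta_0+\frac{\mathbb P_nS_{d^*}}{\mathcal J}-\frac{z}{\sqrt{n\mathcal J}}+o_{P_0}(n^{-1/2}). \tag{13}$$

*In that case it is locally valid and attains equality in (12) for every $r>0$.*

The bound is explicit in two cases. For a density $g$ with distribution function $G$, let $\hat J$ be the least concave majorant of $g\circ G^{-1}$ on $[0,1]$. The antitonic information of [13] is $I^*(g)=\int_0^1\hat J'^2$. For our densities, $I^*(g)\le I(g)$, with equality exactly when $g$ is log-concave.

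**Corollary 1.** *Under A.1–A.3, the direct effect has*

$$\mathcal J=\mathbb E[I^*(g_X)\operatorname{Var}(T\mid M,X)].$$

*If $a=0$, the indirect effect has*

$$\mathcal J=b^{-2}\,\mathbb E[I^*(f_X)\operatorname{Var}(T\mid X)].$$

**Proofs.** See the Appendix. ◆

**Remark on the rate conditions.** B.2 and B.3 hold trivially if the reference nuisance functions and $\delta_0$ are supplied. The bound is therefore sharp under A.1–A.3 and B.1 alone. The rates are needed to attain it adaptively and to obtain validity far from $\mathcal S_0$. For the latter purpose, the nuisance fits should not impose partial linearity.

**Remark on our contributions.** Projection onto a cone is a known device in one-sided inference [16], and Algorithm 1 uses standard cross-fitting [15]. The new step is to show that two cones are exact duals. One is generated by smooth perturbations that raise every individual effect to first order. The other is generated by nested monotone discriminators. As a consequence, antitonic information limits all valid procedures, and the optimality of the weights of [12] extends beyond weighted means. For $a\ne0$, the indirect effect leads to the nonlocal constraint in (11), which to our knowledge has no counterpart in earlier work.

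## 5. Examples

The examples are analytic. Each has a fair randomized treatment and no covariates.

### 5.1. A reversed indirect effect

Let $(M(0),M(1))$ equal $(0,1)$, $(2,4)$ or $(5,8)$ with equal probabilities. Add the same small Gaussian noise to both coordinates, and let $Y=M+V$ with Gaussian $V$. The individual indirect effects are $1$, $2$ and $3$.

The outcome block is correctly specified and gives $b=1$. In the mediator block, the coefficient $a=-1$ aligns two of the three modes. The proof of Theorem 1 shows that every population minimizer has $|a+1|<1/2$. Thus GAMN with unlimited data and exact optimization reports an indirect effect below $-1/2$.

### 5.2. The gain from learning complex noise

Take $a=0$, $b=1$ and Gaussian $V$. Let $f$ be the equal mixture of $N(j,s^2)$ for $j=1,\dots,K$, where $K\ge2$.

As $s\to0$, $s$ times the density–quantile function converges pointwise to $K$ equal Gaussian arches, whose total squared derivative is one. Convexity of Fisher information gives $s^2I(f)\le1$, so the convergence also holds in $H_0^1(0,1)$. The concave majorant retains only the two outer half-arches. By (18) in the Appendix, $\sqrt{I^*}$ is Lipschitz in this norm. Hence $I(f)\sim s^{-2}$ and $I^*(f)\sim(Ks^2)^{-1}$.

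**Table 2.** Asymptotic variances for the indirect effect as $s\to0$.

| Method | Variance |
|---|---|
| Least squares | $(K^2-1)/3+o(1)$ |
| Best valid procedure | $4Ks^2(1+o(1))$ |
| Efficient under constant effects | $4s^2(1+o(1))$ |

Learning the noise can therefore give an unbounded valid gain over regression. The last factor $K$ cannot be obtained validly. By Theorem 2(ii), an efficient estimator can declare positive mediation with probability near one when nobody has a positive indirect effect.

### 5.3. The price of linear extrapolation

Let $U$ and $V$ be standard normal, with $b\ne0$ and $a\ge2$. For the indirect effect, there are absolute constants $C_1,C_2>0$ such that

$$C_1e^{a^2/8}\le\mathcal J^{-1}\le C_2\,a(1+b^2)e^{a^2/8}. \tag{14}$$

For the first inequality, let $\gamma_1(m,v)$ be the nearest integer to $(m-a)/a$, and set the other components to zero. Then $\Lambda d=1$ and $\|d\|^2=\frac12\mathbb E[\operatorname{round}(U/a)^2]\le Ce^{-a^2/8}$.

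For the second, average $\Lambda d\ge1$ over $V$ and apply inequality (16) of the Appendix to $g$. For almost every $u$,

$$1\le C\big\{b^2\xi_0(u)^2+b^2\xi_1(u)^2+\|\gamma_1(u+a,\cdot)\|_g^2+\|\gamma_1(u,\cdot)\|_g^2\big\}.$$

On $[a/2,a/2+1/a]$, both $f(u)$ and $f(u-a)$ exceed a constant times $e^{-a^2/8}$. Integrating over this interval and using (16) again gives $1/a\le C(1+b^2)e^{a^2/8}\|d\|^2$. This proves (14).

For comparison, the least-squares product has variance $4b^2+a^2$. The nonparametric bound [6] for the mean indirect effect is $4b^2+2(e^{a^2}-1)$. Valid inference thus costs exponentially more than the linear architecture suggests, but its exponent is one eighth of that for the mean effect.

## 6. Conclusion

Learning the noise can improve mediation analysis substantially, although an unrestricted discriminator can reverse an effect. Under the stated regularity conditions, (11) gives the exact asymptotic precision compatible with a causal interpretation, and nested monotone discriminators attain it.

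The results have three limitations. First, optimality is proved for one mediator, $b\ne0$ and positive noise densities. At $b=0$, Theorem 3(i) still gives validity, but we make no efficiency claim. Second, we assume the rates in B.2 and B.3 and do not derive them for a particular training algorithm. Third, Algorithm 1 is a local correction, so a poor preliminary estimate can produce a valid but uninformative limit.

## Appendix

We use two standard results.

**(a) Local asymptotic normality** [17, Chapters 6–7]. Suppose that $P_\varepsilon$ is differentiable in quadratic mean at zero with score $S$. The log likelihood ratio of $P_{1/\sqrt n}^n$ to $P_0^n$ is then $\sqrt n\,\mathbb P_nS-\|S\|_2^2/2+o_{P_0}(1)$, and the two sequences are mutually contiguous. For mean-zero $\varphi\in L^2$, the limit of $\sqrt n\,\mathbb P_n\varphi$ under the perturbed laws is $N(\mathbb E\varphi S,\mathbb E\varphi^2)$. By the Neyman–Pearson lemma, events of asymptotic probability at most $\alpha$ under one sequence have asymptotic probability at most $\Phi(\|S\|_2-z)$ under the other.

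**(b) Moreau's decomposition** [18]. Every vector in a Hilbert space is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone.

### Proof of Theorem 1

**(i)** On three points, define

$$D_p=\min_Q\tfrac12\big\{\mathbb D((1-p,p,0),Q)+\mathbb D((0,p,1-p),Q)\big\}.$$

Lower semicontinuity and compactness give $D_{1/3}>0$, and the uniform $Q$ shows that it is finite. Joint convexity and $D_1=0$ give $D_{2/3}\le D_{1/3}/2$.

Use the mediator block of Section 5.1, with noise variance $s^2$. At $\beta=-1$ the residual laws share two components. Data processing therefore gives $\mathcal L(-1)\le D_{2/3}$.

The nine differences between treated and control centers are $-4,-1,-1,1,2,3,4,6,8$. If $|\beta+1|\ge1/2$, at most one pair of residual centers from different arms is less than $1/2$ apart. Take that pair, or any pair from different arms if there is none.

Partition the line into three sets. They contain the open $1/4$-neighborhoods of, respectively, the other control centers, the chosen pair, and the other treated centers. As $s\to0$, the two residual laws assign masses tending to $(2/3,1/3,0)$ and $(0,1/3,2/3)$, uniformly in $\beta$. Data processing and lower semicontinuity yield

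$$\liminf_{s\to0}\ \inf_{|\beta+1|\ge1/2}\mathcal L(\beta)\ge D_{1/3}>D_{2/3}.$$

**(ii)** A kernel loss is a squared Hilbert distance, so the optimal $Q_W$ is the mixture of the residual laws. For copies that are conditionally independent given $W$,

$$\mathcal L(\beta)=\text{constant}+\mathbb E\,k(R-R'-\beta(A-A')).$$

Suppose that $k$ is convex and $\beta\le\beta_-$. Condition on $W,A,A'$, with $A>A'$. The argument of $k$ can be written as $B+B'$, where $B=r(A',W,Z)-r(A',W,Z')$ is symmetric and $B'\ge0$. For $\eta>0$, convexity and symmetry give

$$\mathbb E[k(B+B'+\eta)-k(B+B')]\ge\mathbb E[k(B+\eta)-k(B)]\ge0.$$

Thus decreasing $\beta$ cannot decrease $\mathcal L$. Replacing $R$ by $-R$ handles $\beta\ge\beta_+$.

Now suppose that $k$ is not convex. Let $k_s$ be its convolution with $N(0,2s^2)$, minus the value at zero. This function is smooth, even and strictly increasing on $[0,\infty)$. For small $s$ it is not convex, so $k_s'(p)>k_s'(q)$ for some $p<q$.

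Let the potential responses be $(0,0)$ with probability $1-\epsilon$ and $(p,q)$ otherwise, plus common $N(0,s^2)$ noise. Up to an increasing affine transformation, the criterion is

$$\ell(\beta)=(1-\epsilon)^2k_s(\beta)+\epsilon(1-\epsilon)[k_s(q-\beta)+k_s(p+\beta)]+\epsilon^2k_s(q-p-\beta).$$

Choose $\eta>0$ so that the bracket has positive derivative on $[0,\eta]$. For small $\epsilon$, $\ell'>0$ on this interval. For $\beta>\eta$, we have $\ell(\beta)\ge(1-\epsilon)^2k_s(\eta)>\ell(0)$. Therefore $\inf_{\beta\ge0}\ell=\ell(0)>\inf\ell$. By continuity, the strict inequality survives adding a small positive constant to every treated response.

**(iii)** Let $q(A,W,p)$ be the conditional $p$-quantile of $R$. Quantile couplings are optimal for convex costs, so

$$\mathcal L(\beta)=\mathbb E\int_0^1\inf_y\mathbb E[k(q(A,W,p)-\beta A-y)\mid W]\,dp.$$

The function $A\mapsto q(A,W,p)-\beta_-A$ is nondecreasing. For $\beta<\beta'\le\beta_-$, the map sending $q(A,W,p)-\beta A$ to $q(A,W,p)-\beta'A$ is therefore 1-Lipschitz. Extend it to a 1-Lipschitz map of $\mathbb R$ and apply it to $y$. No absolute residual increases, so $\mathcal L(\beta')\le\mathcal L(\beta)$. The other side is symmetric. ◆

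### Three lemmas

Assume A.1–A.3, and let $\mathcal C=\{d\in\mathbb H:\Lambda d\ge0\text{ almost surely}\}$.

**Lemma 1.** *For smooth $d$, the observed law of $\mathcal S(\varepsilon d)$ is differentiable in quadratic mean with score $S_d$.*

**Proof.** For small $\varepsilon$, let $\chi_\varepsilon$ be the inverse of $u\mapsto u+\varepsilon\xi(u)$. Square-root densities transform by $\mathcal U_\varepsilon q=\sqrt{\chi_\varepsilon'}\,q\circ\chi_\varepsilon$. The operators $(\mathcal U_\varepsilon-1)/\varepsilon$ are uniformly bounded from $H^1$ to $L^2$. They converge to $-\xi\partial_u-\xi'/2$ on $C_c^\infty$, and hence on $H^1$.

Apply this to $\sqrt{f_x}$, and likewise to $\sqrt{g_x}$ for each $m$. By A.2 and dominated convergence, both conditional densities are differentiable in quadratic mean after integration. Their product has the sum of their scores. ◆

**Lemma 2.** *Smooth displacements with $\Lambda d\ge0$ everywhere are dense in $\mathcal C$.*

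**Proof.** Until Step 4, fix $x$ and allow constants to depend on it.

*Step 1: localization in the noise.* The substitution $A(p)=(\gamma g)(G^{-1}(p))$ identifies $H_g$ with $H_0^1(0,1)$, with squared norm $\int A'^2$. Multiply $A$ by the piecewise linear cutoff that vanishes within $1/R$ of the endpoints and equals one beyond distance $2/R$.

Since $A(p)^2\le p\int_0^pA'^2$, and similarly at $1$, the squared error is at most a constant times the integral of $A'^2$ over the two end intervals. These cutoffs preserve order, are uniformly bounded, and converge strongly to the identity. They therefore also converge on square-integrable $H_g$-valued functions of $m$.

For functions supported in a fixed compact interval, the $H_g$ and $H^1$ norms are equivalent. Mollification then converges as well. The same statements hold for $H_f$.

For the direct effect, apply identical cutoffs in $m,v$ and an identical nonnegative mollifier to $\gamma_0$ and $\gamma_1$. This preserves the constraint. For the indirect effect with $a=0$, do the same in $u$ to $\xi_0$ and $\xi_1$. Components absent from the constraint are approximated freely. It remains to treat the indirect effect with $a\ne0$. Reflecting $M$ if necessary, assume $a>0$.

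*Step 2: smoothing the mediator displacement.* By A.2 and A.3, there are $C,c_0>0$ such that

$$f(u')\le Ce^{-c_0|u'-u|}f(u)\quad\text{whenever $u$ lies between $0$ and $u'$}. \tag{15}$$

Put $S=-(\xi f)'/f$. For $u>0$,

$$|\xi(u)|\sqrt{f(u)}\le C\int_u^\infty e^{-c_0(u'-u)/2}|S(u')|\sqrt{f(u')}\,du'.$$

The symmetric bound holds for $u<0$. Young's convolution inequality gives

$$\int\xi^2f\le C\|\xi\|_f^2. \tag{16}$$

For $q\in L^2(f)$, define

$$\Gamma_q(m)=\sum_{j\ge1:\ m-ja\ge0}q(m-ja)\ -\sum_{j\ge0:\ m+ja<0}q(m+ja).$$

Then $\Gamma_q(u+a)-\Gamma_q(u)=q(u)$. By (15) and the triangle inequality, summing a geometric series gives

$$\int\Gamma_q(m)^2f(m-a)\,dm\le C\int q^2f.$$

Approximate $\xi_t$ by $\tilde\xi_t\in C_c^\infty$, and put $q=b(\xi_1-\xi_0-\tilde\xi_1+\tilde\xi_0)$. Replace $\xi_t$ by $\tilde\xi_t$ and $\gamma_1$ by $\gamma_1+\Gamma_q$. This leaves $\Lambda d$ unchanged. By (16) and $\|1\|_g^2=I(g)$, the change in norm is arbitrarily small. We may thus assume $\xi_t\in C_c^\infty$.

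*Step 3: smoothing the outcome displacement.* The function

$$\Xi(m)=b\sum_{j\ge1}(\xi_1-\xi_0)(m-ja)$$

is smooth, zero far to the left, and $a$-periodic far to the right. With $\bar\gamma=\gamma_1+\Xi$, the constraint becomes

$$\bar\gamma(m+a,v)\ge\bar\gamma(m,v). \tag{17}$$

Perform three operations, each of which preserves (17).

1. Cut off in $v$ as in Step 1.
2. Outside $[-R,R)$, replace $\bar\gamma$ by the periodic extensions of its values on $[-R,-R+a)$ and $[R-a,R)$. By (15), the norm of these extensions is at most a constant times the norm on those two strips. The error tends to zero as $R\to\infty$.
3. Mollify in $(m,v)$. This converges locally, and hence globally, because the function is periodic in both tails and $f$ decays exponentially.

Subtracting $\Xi$ gives the required smooth approximation.

*Step 4: dependence on $x$.* Consider all smooth displacements, free of $x$, with $\Lambda d\ge0$ and the tail behavior obtained above. That is, the $\xi_t$ have compact support, and outside compact intervals the $\gamma_t$ are constant in $v$ and zero or $a$-periodic in $m$. This class does not depend on $x$ and is separable in the $C^1$ norm. The squared norm at $x$ is at most $C(1+I(f_x)+I(g_x))$ times the squared $C^1$ norm.

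Fix a dense sequence in this class. For each $x$, select its first member within $\epsilon$ of $d(\cdot,x)$. This selection is measurable. Retain finitely many indices and use zero elsewhere. Dominated convergence controls the error. Finally, approximate the indicators of the selection sets by nonnegative smooth functions of compact support in $L^2((1+I(f_x)+I(g_x))\,dP_X)$. The constraint is preserved because it defines a convex cone. ◆

**Lemma 3.** *Assume also B.1. At $\mathcal S_0$ with $\delta=\delta_0$, each elementary $F$ belongs to $\mathbb H$ and has $\kappa=\langle F,e\rangle$. If $\mathcal K$ is the closed convex cone generated by these functions, then*

$$\mathcal C=\{d:\langle F,d\rangle\ge0\text{ for all }F\in\mathcal K\}.$$

*Consequently, $d^*$ is the projection of $e$ onto $\mathcal K$, and $\langle d^*,e\rangle=\mathcal J$.*

**Proof.** Put $y=bu+ct_0+v$ and $\mu(u,x)=\int\psi(y)g_x(v)\,dv$. Then $\mu_i(u+as_i,x)=\mu(u,x)$ for both $i$, and $\nu_1=\nu_0$. The remaining terms of (7) have the conditional means required for $F\in\mathbb H$.

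Since $b\ne0$ and $g_x>0$, the map $u\mapsto\mu(u,x)$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. Thus $h'(\mu)\psi'(y)$ has compact support in $(u,v)$ for each $x$. Integrate the mediator terms by parts in $u$, using $\partial_u\mu=b\int\psi'(y)g_x(v)\,dv$. Integrate the outcome terms by parts in $v$. This gives

$$\mathbb E[FS_d\mid X=x]=\zeta(x)\iint h'(\mu(u,x))\,\psi'(y)\,\Lambda d(u,v,x)\,f_x(u)g_x(v)\,du\,dv.$$

Taking $d=e$ gives $\langle F,e\rangle=\kappa$. Taking $d\in\mathcal C$ gives $\langle F,d\rangle\ge0$.

Conversely, suppose that all these inner products are nonnegative. Varying $\zeta$ shows that the double integral is nonnegative for almost every $x$, simultaneously for all $(h,\psi)$. Fix such an $x$, and note that $\Lambda d$ is locally integrable. Varying $h$ and using the homeomorphism gives

$$\int\psi'(y)\,\Lambda d(u,v,x)\,g_x(v)\,dv\ge0$$

for almost every $u$ and every $\psi$. Varying $\psi$ gives $\Lambda d\ge0$ almost everywhere.

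The polar cone of $\mathcal K$ is therefore $-\mathcal C$. The feasible set in (11) is $e+\mathcal C$, so the last assertion follows from (b). ◆

### Proof of Theorem 2

Apply Lemma 2 to $d^*-e$, add $e$, and multiply by a number slightly larger than one. This produces smooth displacements $\bar d$ with $\inf\Lambda\bar d>1$ and with norm arbitrarily close to $\sqrt{\mathcal J}$.

**(i)** By (10), the system $\mathcal S(-r\bar d/\sqrt n)$ has $\Delta^+<\delta_0-r/\sqrt n$ for large $n$. Local validity bounds the asymptotic probability of $\{L_n\ge\delta_0-r/\sqrt n\}$ by $\alpha$ under these systems. By Lemma 1 and (a), its asymptotic probability under $P_0$ is at most $\Phi(r\|\bar d\|-z)$. Let $\|\bar d\|\to\sqrt{\mathcal J}$.

**(ii)** Choose $\bar d$ with $\|\bar d\|\,\|\varphi\|_2<1$, and put $d=r(e-\bar d)$. Then $\sup\Lambda d<0$, so eventually $\Delta^+\le\delta_0$. By (a), $\sqrt n(\hat\delta-\delta_0)$ has a normal limit with variance $\mathbb E\varphi^2$ and mean at least $r(1-\|\bar d\|\,\|\varphi\|_2)$. Take $r$ large. ◆

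### Proof of Theorem 3

*Step 1: estimation errors.* Condition on the data used to fit the nuisance functions. Using $\mathbb E[\omega_iq]=\mathbb E[\lambda_iq]$ and dropping the index $i$ on the right, direct calculation gives

$$\begin{aligned}\mathbb E(\hat F_i-F_i)=\mathbb E\,\zeta\big\{&(\lambda-\hat\lambda)(\hat\nu-\nu)+(\hat\lambda-\lambda)(h(\hat\mu)-h(\mu))\\
&+(\hat\omega-\omega)h'(\hat\mu)(\mu-\hat\mu)\\
&+\lambda[h(\hat\mu)-h(\mu)+h'(\hat\mu)(\mu-\hat\mu)]\big\}.\end{aligned}$$

This is $O_P(\rho_n^2)$ by B.1 and B.2. Also $\|\hat F-F\|_2=O_P(\rho_n^{1/2})$, because $\|\omega(\hat\mu-\mu)\|_2\le\|\omega\|_4\|\hat\mu-\mu\|_2^{1/2}$. Both bounds are uniform over convex combinations.

The selected combination is independent of the main sample. Conditional Chebyshev and Markov inequalities in each fold give

$$\hat\Theta=\mathbb P_NF+o_P(\tau^2/\sqrt n),\qquad\hat\sigma=\sigma+o_P(\tau^2),\qquad\hat\kappa=\kappa+O_P(\rho_n).$$

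On the second pilot, apply the same bounds to the $K_n$ slopes and $K_n^2$ covariances. The errors decrease polynomially in $n$, while $K_n\le\log n$. Hence $\hat\sigma-\sigma$ and $\hat\kappa-\kappa$ are $o_P(\tau^2)$ uniformly over all convex combinations.

*Step 2: validity.* If $L_n>\Delta^+$, then $\Theta(L_n)\le0$ by (6). Combine (8), (9) and Step 1, noting that $\sqrt n\rho_n^2=\tau^6$. Outside an event of vanishing probability, we obtain

$$\sqrt N(\mathbb P_NF-\mathbb EF)\ge z(\sigma+\tau/2).$$

Condition on the pilots. The fourth moment of $F$ is uniformly bounded. If $\sigma\ge\tau^2$, the Berry–Esseen theorem bounds the probability of this inequality by $\alpha+C\tau^{-6}N^{-1/2}$. Otherwise, Chebyshev's inequality bounds it by $4\tau^2/z^2$. This proves (i).

*Step 3: the selected discriminator.* Work under $\mathcal S_0$, and let a superscript $0$ denote evaluation at $\delta_0$. By B.3, replacing $\tilde\delta$ with $\delta_0$ changes $F$ in $L^2$, and changes $\kappa$, by $o_P(\rho_n)$, uniformly over combinations.

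Since $d^*-e\in\mathcal C$, Lemma 3 gives

$$\kappa^0=\langle F^0,e\rangle\le\langle F^0,d^*\rangle\le\sigma^0\sqrt{\mathcal J}.$$

Moreover, $d^*$ is a limit of finite nonnegative combinations of elementary functions. The maximum of $\kappa^0/(\sigma^0+\tau)$ over the permitted combinations therefore tends to $\sqrt{\mathcal J}$. By Step 1, the selected combination attains this limit in probability.

It follows that $\tau/\sigma^0\to0$ and $\kappa^0/\sigma^0\to\sqrt{\mathcal J}$. The displayed inequalities then force $F^0/\sigma^0\to d^*/\sqrt{\mathcal J}$. Hence $F^0/\kappa^0\to d^*/\mathcal J$ in $L^2$, in probability.

*Step 4: the expansion.* Since $\Theta(\delta_0)=0$, Step 1 and (8) give

$$\hat\Theta=\mathbb P_NF^0-(\tilde\delta-\delta_0)\hat\kappa+o_P(\tau^2/\sqrt n).$$

With probability tending to one, $\hat\kappa>0$ and the linear constraint in (9) holds with equality at

$$\delta_0+\frac{\mathbb P_NF^0-z(\hat\sigma+\tau)/\sqrt N+o_P(\tau^2/\sqrt n)}{\hat\kappa}.$$

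By Step 3 and $N/n\to1$, this equals the right side of (13). By B.3, it lies inside the window in (9) with probability tending to one. This proves (13) and equality in (12).

Finally, let $d$ be smooth and put $r=\operatorname{ess\,sup}\Lambda d$. Then $re-d\in\mathcal C$, so $\langle d^*,d\rangle\le r\mathcal J$. Under $\mathcal S(d/\sqrt n)$, (a) and (13) give

$$\sqrt n(L_n-\delta_0)\ \Rightarrow\ N\Big(\frac{\langle d^*,d\rangle}{\mathcal J}-\frac z{\sqrt{\mathcal J}},\ \frac1{\mathcal J}\Big).$$

By (10), $\sqrt n(\Delta^+-\delta_0)\to r$. Local validity follows. ◆

### Proof of Corollary 1

In the quantile coordinates of Lemma 2, with $J=g\circ G^{-1}\in H_0^1(0,1)$,

$$\min_{\gamma\ge1}\|\gamma\|_g^2=\min_{A\in H_0^1,\ A\ge J}\int_0^1A'^2=I^*(g). \tag{18}$$

Indeed, the minimizer is concave by the variational inequality, and it is affine on each interval where it exceeds $J$. It is therefore the least concave majorant of $J$.

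For weights $p_0+p_1=1$, minimizing $p_0\|\gamma_0\|_g^2+p_1\|\gamma_1\|_g^2$ with $\gamma_1-\gamma_0=\gamma$ gives $p_0p_1\|\gamma\|_g^2$. For the direct effect, apply this at each $(m,x)$ with $p_t=P(T=t\mid M=m,X=x)$. For the indirect effect with $a=0$, apply it to $b\xi_0,b\xi_1$ in $H_{f_x}$ with $p_t=\pi_t(x)$. ◆
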